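# Tight Dynamic Regret of Decentralized Online Gradient on Every Sequence of Lazy Doubly Stochastic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the decentralized online gradient method (DOG) on losses that combine an adversarial Lipschitz part, possibly non-smooth, with a stochastic part whose mean is smooth. The known dynamic regret bound for this model needs a fixed connected network and grows with the inverse square of the spectral gap. We replace its network term by an explicit quantity $\Psi$, computed from collisions of backward random walks on a separate time scale for each node and round. The network may be directed, time-varying and disconnected, provided that its weights are doubly stochastic and lazy. We assume convex expected losses, independent noise of bounded variance, a diameter condition on the reference points and mean iterates, and a learning rate of at most a constant times the inverse smoothness.

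If self-weights are at least $1/4$ and one adversarial step does not exceed the diameter, the new term is optimal for DOG up to a universal constant **on every such sequence of networks**. For a fixed network, a long horizon and no drift in the smooth part, this determines the regret of optimally tuned DOG. The lower bounds concern DOG, not all algorithms.

## 1 Introduction

An online algorithm $A$ that plays $\mathbf x_{i,t}$ at node $i$ in round $t$ has dynamic regret

$$\mathcal R_T^A=\mathbb E\sum_{i=1}^n\sum_{t=1}^T\big(F_{i,t}(\mathbf x_{i,t})-F_{i,t}(\mathbf x_t^*)\big).\tag{1}$$

Here $F_{i,t}$ is the expected local loss, and the reference points $\mathbf x_t^*$ have path length at most $M$. The manuscript *Gossip Online Learning* [GOL, 2019] splits each loss into an adversarial part of weight $\beta$ and a stochastic part of weight $1-\beta$. Its main theorem bounds (1) for DOG by comparing every local model with the network average. That comparison costs a factor $(1-\rho)^{-2}$, where $1-\rho$ is the spectral gap. On a ring the factor has order $n^4$.

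This paper finds the true cost of the network. Let $a$ be the size of the adversarial gradients, $b$ the noise level, and $\eta$ the learning rate. Under Assumption 1 we obtain the following.

- **Upper bound.** For $\eta$ below a smoothness threshold, the network enters the regret through $\eta\Psi$ and a laziness parameter (Theorem 1). We need no connectivity, no symmetry, no common mean loss, and no bound on the gradient of the smooth part.
- **Lower bound on every network.** For each admissible sequence of matrices, a one-dimensional instance forces regret $\eta\Psi/105$, provided $\eta a$ is at most the diameter. With self-weights at least $1/4$, the whole upper bound is tight in the parameter range given in Theorem 2.
- **Tuned rates.** For large $T$ and no drift, the regret of tuned DOG is proportional to $n\sqrt{T\bar\psi}$ (Corollary 2). Here $\bar\psi\asymp a^2+b^2/n+ab$ on lazy expanders and three-dimensional tori, and $\bar\psi\asymp a^2+b^2/n+a^{2/3}b^{4/3}$ on lazy rings.

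For example, take a ring with $\beta=1/n$ and unit gradient and noise bounds. The earlier theorem gives $n^{5/2}\sqrt T$, apart from its drift term. The correct order for large $T$ is $n^{2/3}\sqrt T$.

## 2 Related work

Two lines of research bear on our results: learning over networks, and competing with moving reference points.

### 2.1 Decentralized online learning

The closest results are those of GOL [2019] and Zhao et al. [2019]. Both bound (1) for DOG on a fixed network through the spectral gap, and the second assumes that the whole loss is smooth. He et al. [2019] obtain static regret bounds for a push-sum method on fixed directed networks, which need not be doubly stochastic. Patel et al. [2023] study periodic communication. They show that collaboration does not help in the worst case with exact gradients, but can help with noisy gradient estimates. Shahrampour and Jadbabaie [2018], Wan et al. [2025] and Wan [2025] evaluate each model on the losses of all nodes. That criterion differs from (1), and we make no claim about it.

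For smooth stochastic optimization, Koloskova et al. [2020] treat changing topologies under a consensus-rate assumption. Vogels et al. [2023] replace the spectral gap by an effective number of neighbours, with proofs for fixed networks. The ratio $\tau/S_{i,t}(\tau)$ below is a node-wise, finite-window version of their quantity. Takezawa et al. [2026] give rates that involve all eigenvalues. Woodworth et al. [2020] and Glasgow et al. [2022] prove algorithm-specific lower bounds for local SGD. To our knowledge, none of these works determines how noise interacts with a non-smooth adversary on a given network.

Our proof uses virtual iterates in the manner of Mania et al. [2017]. Restarting them at intervals of order $1/(\eta L)$ is an idea of Koloskova et al. [2023]. The new ingredient is a damping rate that adapts to each node and round, analysed in Lemma 2.

### 2.2 Dynamic regret

Zinkevich [2003] introduced path-length bounds, and we use his telescoping argument. Zhang et al. [2018] showed that $\sqrt{T(1+M)}$ is the optimal order for one learner. Besbes et al. [2015] measure change by the variation of the losses, which also bounds the drift term below. The use of a descent inequality for the smooth part follows GOL [2019].

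## 3 Notations

The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The vectors $\mathbf e_i$ form the standard basis, and $\mathbf 1$ is the all-ones vector. Inequalities between vectors or matrices hold entrywise. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

For a random $n\times d$ matrix $\mathbf A$ with rows $\mathbf a_i$, define $|\mathbf A|\in\mathbb R^n$ by $|\mathbf A|_i=(\mathbb E\|\mathbf a_i\|^2)^{1/2}$. For deterministic $\mathbf C\ge0$, the Minkowski and Cauchy–Schwarz inequalities give

$$|\mathbf A+\mathbf B|\le|\mathbf A|+|\mathbf B|,\qquad|\mathbf C\mathbf A|\le\mathbf C|\mathbf A|,\qquad\mathbb E\langle\mathbf A,\mathbf B\rangle\le|\mathbf A|^{\rm T}|\mathbf B|.$$

A doubly stochastic matrix increases neither the $\ell_1$ norm nor the $\ell_2$ norm.

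## 4 Problem formulation

### 4.1 Setup

Fix $T\ge2$ and $0<\beta<1$. In round $t$, node $i$ receives the loss

$$f_{i,t}(\mathbf x;\xi_{i,t})=\beta g_{i,t}(\mathbf x)+(1-\beta)h_t(\mathbf x;\xi_{i,t}),\qquad\xi_{i,t}\sim D_{i,t}.$$

The functions $h_t$, the distributions $D_{i,t}$ and the reference points are fixed in advance, with $\sum_{t<T}\|\mathbf x_{t+1}^*-\mathbf x_t^*\|\le M$. The adversary may choose $g_{i,t}$ after seeing all earlier rounds.

Let $\mathcal F_t$ contain the history before round $t$ and the adversary's choices in round $t$. The samples $\xi_{1,t},\dots,\xi_{n,t}$ are independent of each other and of $\mathcal F_t$. Write

$$H_{i,t}=\mathbb E_{\xi\sim D_{i,t}}h_t(\cdot;\xi),\qquad F_{i,t}=\beta g_{i,t}+(1-\beta)H_{i,t}.$$

GOL [2019] requires $H_{i,t}=H_t$ for all $i$. We allow it to depend on the node.

### 4.2 Application scenarios

**Learning with little communication.** Nodes may average only occasionally, or in changing pairs. No single round then needs to have a positive spectral gap.

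**Learning with perturbed objectives.** A node may add $h_t(\mathbf x;\xi)=\xi^{\rm T}\mathbf x$, with centred $\xi$, to a non-smooth loss such as the hinge loss. Then $H_{i,t}=0$, and our results quantify how much of the cost of this noise is removed by gossip.

## 5 Algorithm

We analyse the method of GOL [2019] unchanged, except that the matrix may vary with the round.

> **Algorithm 1** DOG on a sequence of networks
>
> **Input:** learning rate $\eta$, horizon $T$, matrices $\mathbf W_1,\dots,\mathbf W_T$. Set $\mathbf x_{i,1}=\mathbf 0$.
>
> In round $t=1,\dots,T$, each node $i$:
>
> 1. plays $\mathbf x_{i,t}$;
> 2. computes $\partial f_{i,t}=\beta\,\partial g_{i,t}(\mathbf x_{i,t})+(1-\beta)\nabla h_t(\mathbf x_{i,t};\xi_{i,t})$;
> 3. sets $\mathbf x_{i,t+1}=\sum_j(\mathbf W_t)_{ij}\mathbf x_{j,t}-\eta\,\partial f_{i,t}$.

Put $\bar{\mathbf x}_t=\frac1n\sum_i\mathbf x_{i,t}$ and $\boldsymbol\Phi(t,s)=\mathbf W_{t-1}\cdots\mathbf W_s$, with $\boldsymbol\Phi(t,t)=\mathbf I$. For an integer $\tau\ge0$, define

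$$S_{i,t}(\tau)=\sum_{s=\max\{1,t-\tau\}}^{t-1}\|\mathbf e_i^{\rm T}\boldsymbol\Phi(t,s+1)\|^2 .$$

This is the expected number of collisions, within a window of $\tau$ rounds, of two independent walks traced backward from $(i,t)$. The summands do not increase as $s$ decreases. Hence

$$S_{i,t}(k)\le\max\{k,\tau\}\,S_{i,t}(\tau)/\tau\qquad(k\ge0,\ \tau\ge1).\tag{2}$$

## 6 Theoretical analysis

**Assumption 1.** *There are constants $G,L,R>0$, $\sigma\ge0$ and $0<\delta\le1/2$ such that the following hold for all $i$, $t$ and $\mathbf x$.*

- *$\|\partial g_{i,t}(\mathbf x)\|^2\le G$. The vector $\nabla h_t(\mathbf x;\xi_{i,t})$ has mean $\nabla H_{i,t}(\mathbf x)$ and total variance at most $\sigma^2$.*
- *$\nabla H_{i,t}$ is $L$-Lipschitz. The function $F_{i,t}$ is convex, with sub-gradient $\beta\,\partial g_{i,t}+(1-\beta)\nabla H_{i,t}$. Neither part has to be convex by itself.*
- *The points $\mathbf 0$, $\mathbf x_t^*$ and $\mathbb E\bar{\mathbf x}_t$, for $t\in[T]$, lie in a set of diameter at most $\sqrt R$.*
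- *The matrices $\mathbf W_t$ are fixed in advance, are doubly stochastic, and satisfy $\|\mathbf W_t-\delta\mathbf I\|\le1-\delta$.*

The last condition holds whenever all self-weights are at least $\delta$. It also holds with $\delta=(1-\rho)/2$ for every fixed doubly stochastic $\mathbf W$ with $\rho:=\|\mathbf W-\mathbf 1\mathbf 1^{\rm T}/n\|<1$. GOL [2019] applies the diameter condition to $\bar{\mathbf x}_t$ itself, while we need it only for the mean. Remark 1 shows how to enforce it.

### 6.1 Main results

Set

$$a=\beta\sqrt G,\quad b=(1-\beta)\sigma,\quad\ell=(1-\beta)L,\quad R_M=R+\sqrt RM,\quad N=\Big\lfloor\frac1{2\eta\ell}\Big\rfloor.$$

The network quantity is

$$\Psi=\sum_{i=1}^n\sum_{t=1}^T\psi_{i,t},\qquad\psi_{i,t}=\min_{\tau\in[N]}\Big\{a^2\tau+\frac{b^2S_{i,t}(\tau)}\tau\Big\}.\tag{3}$$

A longer window averages the noise over more nodes, but it gives the adversary more time to move the model. Each node and round balances the two effects separately.

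The mean of the smooth part enters through its drift or its gradients:

$$\mathcal V_T=(1-\beta)\,\mathbb E\sum_{i,t}\big(H_{i,t}(\mathbf x_{i,t})-H_{i,t}(\mathbf x_{i,t+1})\big),\qquad\mathcal G_T=(1-\beta)^2\,\mathbb E\sum_{i,t}\|\nabla H_{i,t}(\mathbf x_{i,t})\|^2 .$$

Rearranging the first sum gives a bound that does not involve the iterates:

$$\mathcal V_T\le(1-\beta)\sum_i\Big(H_{i,1}(\mathbf 0)-\inf H_{i,T}+\sum_{t<T}\sup(H_{i,t+1}-H_{i,t})\Big).\tag{4}$$

**Theorem 1.** *Under Assumption 1, every $0<\eta\le\delta/(4\ell)$ satisfies*

$$\mathcal R_T^{\rm DOG}\le\frac{n(R+2\sqrt RM)}{2\eta}+\min\Big\{\mathcal V_T,\frac{\eta\,\mathcal G_T}\delta\Big\}+232\,\eta\Psi+\frac{4\eta nTa^2}\delta .$$

Since $\Psi\ge nTa^2$, the last term is at most $16\eta\Psi$ when $\delta\ge1/4$.

Now fix the matrices and all constants. For $V\ge0$, let $\mathcal R^*(\eta,V)$ be the supremum of $\mathcal R_T^{\rm DOG}$ over losses and reference points that satisfy Assumption 1 and $\mathcal V_T\le V$.

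**Theorem 2.** *For every sequence of matrices allowed by Assumption 1 and every $0<\eta\le\min\{\delta/(4\ell),\sqrt R/a\}$,*

$$\mathcal R^*(\eta,V)\ge\max\Big\{\frac{\eta\Psi}{105},\ \ \frac n8\min\Big\{\frac{R_M}\eta,\,aT\sqrt R\Big\},\ \ \frac13\min\Big\{V,\frac{nTR}\eta\Big\}\Big\}.$$

*If in addition $\delta\ge1/4$, $\eta aT\ge\sqrt R+M$ and $V\le nTR/\eta$, then*

$$\mathcal R^*(\eta,V)\asymp\frac{nR_M}\eta+V+\eta\Psi .$$

The hard instances are one-dimensional, do not adapt to the iterates, and give all nodes the same expected loss.

**Corollary 1.** *Let $\Gamma_i=\max_{t\le T}\sum_{s=1}^{t-1}\|\mathbf e_i^{\rm T}\boldsymbol\Phi(t,s+1)-\mathbf 1^{\rm T}/n\|^2$. In Theorem 1,*

$$\Psi\le T\sum_{i=1}^n\Big(a^2+\min\Big\{b^2,\ \frac{b^2}n+2ab\sqrt{\Gamma_i}+4\eta\ell b^2\Gamma_i\Big\}\Big).$$

**Corollary 2.** *Let $\mathbf W_t=\mathbf W$ and $\delta\ge1/4$. Define*

$$\bar\psi=\frac1n\sum_{i=1}^n\min_{\tau\in\{1,2,\dots\}}\Big\{a^2\tau+\frac{b^2}\tau\sum_{k=0}^{\tau-1}\|\mathbf e_i^{\rm T}\mathbf W^k\|^2\Big\},\qquad\tau_0=1+\frac{b^2}{a^2}.$$

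*Suppose $T\ge R_M\max\{4\tau_0/R,\ 256\ell^2\tau_0^2/\bar\psi\}$. Under Assumption 1, the choice $\eta=\sqrt{R_M/(T\bar\psi)}$ gives*

$$\mathcal R_T^{\rm DOG}\le249\,n\sqrt{R_MT\bar\psi}+\mathcal V_T .$$

*Every learning rate allowed in Theorem 2 has $\mathcal R^*(\eta,0)\ge n\sqrt{R_MT\bar\psi}/41$.*

**Remark 1.** Suppose $\|\nabla H_{i,t}\|^2\le G$ and $\|\mathbf x_t^*\|\le r$. Add the convex function $\frac c2(\|\mathbf x\|-r)_+^2$, with $c=\sqrt G/r$, to every loss, and count it in the smooth part. This replaces $\ell$ by $\ell+c$. For $\eta c\le1$, averaging the update gives

$$\|\mathbb E\bar{\mathbf x}_{t+1}\|\le(1-\eta c)\|\mathbb E\bar{\mathbf x}_t\|+2\eta cr.$$

Hence $\|\mathbb E\bar{\mathbf x}_t\|\le2r$, and the diameter condition holds with $R=16r^2$. The penalty is non-negative, vanishes at the reference points, and contributes at most zero to $\mathcal V_T$. Theorem 1 therefore bounds the regret on the original losses without any assumption on the iterates.

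### 6.2 Connections with the previous results

**Theorem 1 of GOL [2019].** That theorem assumes $\mathbb E\|\nabla h_t\|^2\le G$, so one may take $\sigma^2\le G$. For $\beta\le1/2$, its network term is at least of order

$$\eta nTG\,\frac{\beta+\eta L}{(1-\rho)^2}.$$

For a fixed matrix, $\Gamma_i\le1/(1-\rho^2)$. Even this crude estimate bounds the last two terms of our Theorem 1 by a constant times

$$\eta T\sigma^2+\eta nTG\Big(\frac{\beta^2}\delta+\frac\beta{\sqrt{1-\rho}}+\frac{\eta L}{1-\rho}\Big).$$

One can always take $1/\delta\le2/(1-\rho)$, and $1/\delta\le4$ if the self-weights are at least $1/4$.

The earlier theorem also multiplies its drift term by $4+(\beta^2+\eta)^{-1/2}$, whereas our multiplier is one. Its drift is evaluated at the average model and ours at the local models. The two drifts are different quantities, but both obey (4).

The earlier theorem allows every $\eta>0$. Under its gradient bound we may count the whole expected loss as adversarial. Then $a=\sqrt G$, $\mathcal V_T=0$ and $\ell$ is arbitrarily small, so Theorem 1 in this form also applies to every $\eta$.

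**Theorem 1 of Zhao et al. [2019], arXiv version.** There the whole loss is $L$-smooth. Let $G$ bound the squared norm of its mean gradient. Their bound is at least of order

$$\frac{nR_M}\eta+\eta T\sigma^2+\frac{\eta nTG}{1-\rho}+\frac{\eta^2nTL(G+\sigma^2)}{(1-\rho)^2}.$$

Put the whole loss in the smooth part and let $a\to0$. For $\eta\le\delta/(4L)$, Theorem 1 and Corollary 1 give

$$\mathcal R_T^{\rm DOG}\lesssim\frac{nR_M}\eta+\eta T\sigma^2+\frac{\eta nTG}\delta+\eta^2TL\sigma^2\sum_i\Gamma_i .$$

For symmetric $\mathbf W$ with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$, we have $\sum_i\Gamma_i\le\sum_{k\ge2}(1-\lambda_k^2)^{-1}$. This dependence on all eigenvalues is in the spirit of Takezawa et al. [2026].

## 7 Case studies

We evaluate Corollary 2 analytically. Consider the walk with self-weight $1/2$ on a $\kappa$-dimensional torus of side $m\ge3$, so that $n=m^\kappa$. Constants in this section may depend on $\kappa$. The eigenvalues are

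$$\lambda_{\mathbf u}=1-\frac1\kappa\sum_{j=1}^\kappa\sin^2\frac{\pi u_j}m,\qquad\mathbf u\in\mathbb Z^\kappa\cap(-m/2,m/2]^\kappa .$$

They are non-negative, and $1-\lambda_{\mathbf u}\asymp\|\mathbf u\|^2/m^2$. It follows that

$$\|\mathbf e_i^{\rm T}\mathbf W^k\|^2=\frac1n\sum_{\mathbf u}\lambda_{\mathbf u}^{2k}\asymp\frac1n+(k+1)^{-\kappa/2}.$$

The upper estimate uses $\lambda\le e^{-(1-\lambda)}$. The lower estimate keeps the terms with $\|\mathbf u\|$ below a small multiple of $m/\sqrt{k+1}$.

For an arbitrary matrix, the sum $\sum_{k<\tau}\|\mathbf e_i^{\rm T}\mathbf W^k\|^2$ lies between $\max\{1,\tau/n\}$ and $\tau/n+(1-\rho^2)^{-1}$. Minimizing over $\tau$ gives the following orders.

| Network, with $\delta\ge1/4$ | Order of $\bar\psi$ |
|---|---|
| No communication | $a^2+b^2$ |
| Ring | $a^2+b^2/n+a^{2/3}b^{4/3}$ |
| Torus, $\kappa=2$ | $a^2+b^2/n+ab\sqrt{\log(2+b/a)}$ |
| Torus, $\kappa\ge3$ | $a^2+b^2/n+ab$ |
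| Constant spectral gap | $a^2+b^2/n+ab$ |

**The spectral gap can be misleading.** Take $G=\sigma^2=1$, $\beta=1/n$ and large $T$, and leave the drift terms aside. In units of $\sqrt{R_MT}$, the earlier theorem gives $n^{5/2}$ on the ring and $n^{7/6}$ on the three-dimensional torus. The correct orders are $n^{2/3}$ and $n^{1/2}$.

Corollary 1 of GOL [2019] displays $n^{1/2}$, with the dependence on $\rho$ suppressed. That rate therefore holds with a constant independent of $n$ on three-dimensional tori, and fails to do so on rings.

**No fixed network removes the term $ab$.** Let $H_{i,t}=0$, so that $L$ may be taken arbitrarily small. The lower bound in Corollary 2 then needs only instances of this kind, as noted in the proof of Theorem 2. Centralized online gradient descent has regret $O\big(n\sqrt{R_MT(a^2+b^2/n)}\big)$. For $a=b/\sqrt n$ and large $T$, DOG with $\delta\ge1/4$ and $\eta a\le\sqrt R$ is worse by a factor of order at least $n^{1/4}$, even on the complete graph.

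**Periodic averaging.** Suppose the nodes average exactly every $Q$ rounds and are otherwise silent. Then $\delta=1/2$ and $\Gamma_i\le Q$, so $\Psi\lesssim nT(a^2+b^2/n+ab\sqrt Q+\eta\ell b^2Q)$.

## Appendix

Throughout, $\nu=\eta\ell\le\delta/4\le1/8$. Thus $1/4\le\nu N\le1/2$ and $(1+\nu)^N\le2$.

### Proof of Theorem 1

We subtract from the iterates a damped copy of the noise, with a damping force no stronger than the adversary. Lemmas 1–3, which control this copy, are proved at the end.

**Matrix form.** Let $\mathbf X_t$ have rows $\mathbf x_{i,t}$, and let every row of $\mathbf X_t^*$ equal $\mathbf x_t^*$. Let $\mathbf A_t$ have rows $\beta\,\partial g_{i,t}(\mathbf x_{i,t})$. Define

$$\mathcal H_t(\mathbf X)=(1-\beta)\sum_iH_{i,t}(\mathbf x_i),\qquad\mathbf G_t=\mathbf A_t+\nabla\mathcal H_t(\mathbf X_t).$$

The update reads $\mathbf X_{t+1}=\mathbf W_t\mathbf X_t-\eta\mathbf G_t-\eta\boldsymbol\varepsilon_t$. Given $\mathcal F_t$, the rows of the noise $\boldsymbol\varepsilon_t$ are independent and centred, with second moments at most $b^2$. Also $|\mathbf A_t|\le a\mathbf 1$. All iterates are square integrable, by induction.

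**Damping rates.** Define the following deterministic quantities by recursion on $t\le T$:

$$\mathbf K(t,s)=\mathbf W_{t-1}(\mathbf I-\boldsymbol\Lambda_{t-1})\cdots\mathbf W_s(\mathbf I-\boldsymbol\Lambda_s),\qquad\mathbf K(t,t)=\mathbf I,$$

$$\zeta_{i,t}=b\Big(\sum_{s=\max\{1,t-N\}}^{t-1}\|\mathbf e_i^{\rm T}\mathbf K(t,s+1)\|^2\Big)^{1/2},\qquad\mu_{i,t}=\frac a{a+\zeta_{i,t}},\qquad\boldsymbol\Lambda_t=\operatorname{diag}(\mu_{i,t})_{i}.$$

The vector $\boldsymbol\zeta_t=(\zeta_{i,t})_i$ involves only earlier rates, so the recursion is well defined. Moreover, $0\le\mathbf K(t,s)\le\boldsymbol\Phi(t,s)$ and $\boldsymbol\Lambda_t\boldsymbol\zeta_t\le a\mathbf 1$.

**Virtual sequences.** Fix a residue $o$ modulo $N$, to be chosen later. Start a block at $t=1$ and at each $t\in\{2,\dots,T\}$ with $t\equiv o$. Every block $\{p,\dots,q-1\}$ has at most $N$ rounds. Within it, set $\mathbf Z_p=\mathbf 0$ and $\hat{\mathbf X}_p=\mathbf X_p$, and for $p\le t<q$ let

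$$\mathbf Z_{t+1}=\mathbf W_t(\mathbf I-\boldsymbol\Lambda_t)\mathbf Z_t-\eta\boldsymbol\varepsilon_t,\qquad\hat{\mathbf X}_{t+1}=\mathbf W_t\hat{\mathbf X}_t-\eta\nabla\mathcal H_t(\hat{\mathbf X}_t).$$

We repeatedly use two facts:

$$\hat{\mathbf X}_t\text{ is }\mathcal F_p\text{-measurable},\qquad\mathbb E[\mathbf Z_t\mid\mathcal F_p]=\mathbf 0.\tag{5}$$

Put $\mathbf Y_t=\mathbf X_t-\mathbf Z_t$ and $\mathbf P_t=\mathbf W_t\boldsymbol\Lambda_t\mathbf Z_t$. The increment

$$\boldsymbol\Delta_t:=\mathbf Y_{t+1}-\mathbf Y_t=-(\mathbf I-\mathbf W_t)\mathbf Y_t+\mathbf P_t-\eta\mathbf G_t\tag{6}$$

is $\mathcal F_t$-measurable. Let $\mathcal E_t=\langle(\mathbf I-\mathbf W_t)\mathbf Y_t,\mathbf Y_t\rangle$. Expanding $\|(\mathbf W_t-\delta\mathbf I)\mathbf Y_t\|_F^2\le(1-\delta)^2\|\mathbf Y_t\|_F^2$ gives

$$\|(\mathbf I-\mathbf W_t)\mathbf Y_t\|_F^2\le2(1-\delta)\mathcal E_t.\tag{7}$$

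**Decomposition.** Convexity gives $\mathcal R_T^{\rm DOG}\le\sum_t\mathbb E\langle\mathbf G_t,\mathbf X_t-\mathbf X_t^*\rangle$. Expand $\|\mathbf Y_{t+1}-\mathbf X_t^*\|_F^2$ by (6), and use $\mathbf 1^{\rm T}(\mathbf I-\mathbf W_t)=\mathbf 0$. The $t$-th summand equals

$$\underbrace{\mathbb E\langle\mathbf G_t,\mathbf Z_t\rangle}_{I_1(t)}+\underbrace{\frac{\mathbb E\langle\mathbf P_t,\mathbf Y_t-\mathbf X_t^*\rangle}\eta}_{I_2(t)}+\underbrace{\frac{\mathbb E(\|\boldsymbol\Delta_t\|_F^2-2\mathcal E_t)}{2\eta}}_{I_3(t)}+\underbrace{\frac{\mathbb E(\|\mathbf Y_t-\mathbf X_t^*\|_F^2-\|\mathbf Y_{t+1}-\mathbf X_t^*\|_F^2)}{2\eta}}_{I_4(t)}.$$

All virtual quantities here belong to the block that contains $t$. Below, $\mathbf r_t$ and $\mathbf v_t=4a\mathbf 1+\mathbf r_t/N$ are the vectors of Lemma 3.

**The term $I_1$.** We have

$$\sum_tI_1(t)\overset{①}=\sum_t\mathbb E\langle\mathbf A_t+\nabla\mathcal H_t(\mathbf X_t)-\nabla\mathcal H_t(\hat{\mathbf X}_t),\mathbf Z_t\rangle\overset{②}\le\eta\sum_t\Big(a\mathbf 1+\frac{\mathbf v_t}2\Big)^{\rm T}\boldsymbol\zeta_t\overset{③}\le43\eta\Psi .$$

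Step ① is (5), step ② is Lemma 3(a,b), and step ③ combines Lemma 2 with Lemma 3(c).

**The term $I_2$.** By (5), we may replace $\mathbf X_t^*$ by $\hat{\mathbf X}_t$ in $I_2(t)$. The two recursions give

$$\mathbf Y_t-\hat{\mathbf X}_t=\sum_{s=p}^{t-1}\boldsymbol\Phi(t,s+1)\mathbf B_s,\qquad\mathbf B_s=\mathbf P_s-\eta\mathbf A_s-\eta\big(\nabla\mathcal H_s(\mathbf X_s)-\nabla\mathcal H_s(\hat{\mathbf X}_s)\big).\tag{8}$$

The matrix $\mathbf B_s$ is $\mathcal F_s$-measurable, and Lemma 3 gives $|\mathbf B_s|\le\eta(4a\mathbf 1+\mathbf r_s/(2N))$. By Lemma 3(a) and Jensen's inequality, the vector $\boldsymbol\pi_{t,s}=\big|\mathbb E[\mathbf P_t\mid\mathcal F_s]\big|$ satisfies

$$\boldsymbol\pi_{t,s}\le\eta\mathbf W_t\boldsymbol\Lambda_t\mathbf K(t,s)\boldsymbol\zeta_s\qquad\text{and}\qquad\boldsymbol\pi_{t,s}\le\eta a\mathbf 1 .$$

Condition the $s$-th summand on $\mathcal F_s$. Use the first bound against $4a\mathbf 1$ and the second against $\mathbf r_s$:

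$$I_2(t)\le\sum_{s=p}^{t-1}\boldsymbol\pi_{t,s}^{\rm T}\boldsymbol\Phi(t,s+1)\Big(4a\mathbf 1+\frac{\mathbf r_s}{2N}\Big)\le\eta a\sum_{s=p}^{t-1}\Big(4\cdot\mathbf 1^{\rm T}\boldsymbol\Lambda_t\mathbf K(t,s)\boldsymbol\zeta_s+\frac{\|\mathbf r_s\|_1}{2N}\Big).$$

Each $s$ occurs for at most $N$ values of $t$. Lemmas 1, 3(c) and 2, in this order, yield

$$\sum_tI_2(t)\le\eta a\sum_s\Big(4\|\boldsymbol\zeta_s\|_1+\frac{\|\mathbf r_s\|_1}2\Big)\le5\eta a\sum_s\|\boldsymbol\zeta_s\|_1\le70\eta\Psi .$$

**The term $I_3$.** We use $\mathbb E\|\mathbf P_t-\eta\mathbf A_t\|_F^2\le4n\eta^2a^2$ and the elementary inequality

$$\frac{\|\mathbf U+\mathbf U'\|_F^2}{\alpha+\alpha'}\le\frac{\|\mathbf U\|_F^2}\alpha+\frac{\|\mathbf U'\|_F^2}{\alpha'}\qquad(\alpha,\alpha'>0).\tag{9}$$

With weights $\delta$ and $1-\delta$, (6), (7) and (9) give $\|\boldsymbol\Delta_t\|_F^2-2\mathcal E_t\le\|\mathbf P_t-\eta\mathbf G_t\|_F^2/\delta$. Therefore

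$$\sum_tI_3(t)\le\frac{4\eta nTa^2}\delta+\frac{\eta\,\mathcal G_T}\delta.\tag{10}$$

For the bound in terms of $\mathcal V_T$, set

$$\mathbf Q_t=\mathbf P_t-\eta\mathbf A_t-(\mathbf I-\mathbf W_t)\mathbf Y_t,\qquad\mathbf J_t=\big(\mathbf W_t(\mathbf I-\boldsymbol\Lambda_t)-\mathbf I\big)\mathbf Z_t .$$

Then $\eta\nabla\mathcal H_t(\mathbf X_t)=\mathbf Q_t-\boldsymbol\Delta_t$ and $\mathbf X_{t+1}-\mathbf X_t=\boldsymbol\Delta_t+\mathbf J_t-\eta\boldsymbol\varepsilon_t$. Since $\mathcal H_t$ is $\ell$-smooth and the noise is conditionally centred,

$$\mathbb E\big(\mathcal H_t(\mathbf X_t)-\mathcal H_t(\mathbf X_{t+1})\big)\ge\frac1\eta\mathbb E\big((1-\nu)\|\boldsymbol\Delta_t\|_F^2-\langle\mathbf Q_t,\boldsymbol\Delta_t\rangle\big)-\theta_t,$$

where

$$\theta_t=\mathbb E\langle\nabla\mathcal H_t(\mathbf X_t),\mathbf J_t\rangle+\ell\,\mathbb E\|\mathbf J_t\|_F^2+\tfrac12\eta\nu nb^2 .$$

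Furthermore,

$$(1-\nu)\|\boldsymbol\Delta_t\|_F^2-\langle\mathbf Q_t,\boldsymbol\Delta_t\rangle\overset{①}\ge\frac{\|\boldsymbol\Delta_t\|_F^2}2-\frac{\|\mathbf Q_t\|_F^2}{2(1-2\nu)}\overset{②}\ge\frac{\|\boldsymbol\Delta_t\|_F^2}2-\mathcal E_t-\frac{\|\mathbf P_t-\eta\mathbf A_t\|_F^2}\delta .$$

Step ① completes a square. Step ② uses $1-2\nu\ge\delta/2+(1-\delta)$, then (9) and (7). Summing over $t$ gives

$$\sum_tI_3(t)\le\mathcal V_T+\frac{4\eta nTa^2}\delta+\sum_t\theta_t .$$

We bound the three parts of $\sum_t\theta_t$, using $|\mathbf J_t|\le\eta(\mathbf W_t+\mathbf I)\boldsymbol\zeta_t$.

- By (5), we may subtract $\nabla\mathcal H_t(\hat{\mathbf X}_t)$ in the first part. Lemma 3(b,c) bounds its sum by $\eta\sum_t\mathbf v_t^{\rm T}\frac{\mathbf W_t+\mathbf I}2\boldsymbol\zeta_t\le58\eta\Psi$.
- By Lemma 2, the second part sums to at most $4\eta\nu\sum_t\|\boldsymbol\zeta_t\|^2\le2\eta\Psi$.
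- For $t\ge2$ we have $\psi_{i,t}\ge b^2/N$, so $\Psi\ge nTb^2/(2N)$. The third part thus sums to at most $\eta\Psi/2$.

Together with (10), this shows

$$\sum_tI_3(t)\le\min\Big\{\mathcal V_T,\frac{\eta\,\mathcal G_T}\delta\Big\}+\frac{4\eta nTa^2}\delta+61\eta\Psi .$$

**The term $I_4$.** For $t\ge2$, a superscript $-$ marks the value at time $t$ computed in the block that contains $t-1$. Regrouping the sum gives

$$2\eta\sum_tI_4(t)\le nR+\sum_{t=2}^T\mathbb E\big(\|\mathbf Y_t^--\mathbf X_t^*\|_F^2-\|\mathbf Y_t^--\mathbf X_{t-1}^*\|_F^2\big)+\sum_{t=2}^T\mathbb E\big(\|\mathbf Y_t-\mathbf X_t^*\|_F^2-\|\mathbf Y_t^--\mathbf X_t^*\|_F^2\big).$$

Since $\mathbb E\mathbf Y_t^-=\mathbb E\mathbf X_t$, a term of the first sum equals

$$n\langle\mathbf x_{t-1}^*-\mathbf x_t^*,\ 2\mathbb E\bar{\mathbf x}_t-\mathbf x_t^*-\mathbf x_{t-1}^*\rangle\le2n\sqrt R\,\|\mathbf x_t^*-\mathbf x_{t-1}^*\|.$$

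A term of the second sum vanishes unless $t\equiv o$. In that case $\mathbf Y_t=\mathbf X_t$, and by (5) and Lemma 3 the term is

$$2\mathbb E\langle\mathbf X_t-\mathbf X_t^*,\mathbf Z_t^-\rangle-\mathbb E\|\mathbf Z_t^-\|_F^2\le2\mathbb E\langle\mathbf X_t-\hat{\mathbf X}_t^-,\mathbf Z_t^-\rangle\le2\eta^2N\mathbf v_t^{\rm T}\boldsymbol\zeta_t .$$

Neither $\mathbf v_t$ nor $\boldsymbol\zeta_t$ depends on $o$. By Lemma 3(c), some residue has $\sum_{t\equiv o}\mathbf v_t^{\rm T}\boldsymbol\zeta_t\le58\Psi/N$. For this residue,

$$\sum_tI_4(t)\le\frac{n(R+2\sqrt RM)}{2\eta}+58\eta\Psi .$$

Adding the four estimates proves the theorem, since $43+70+61+58=232$. ∎

### Proof of Theorem 2

Write $\mathcal R^*=\mathcal R^*(\eta,V)$. All instances use a single coordinate, and the $\xi_{i,t}$ are independent uniform signs. The reference point is $0$ except in Instance 4. In Instances 1 and 2, reversing all signs negates the iterates. Hence $\mathbb E\bar x_t=0$, and the diameter condition holds.

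**Instance 1: a kink.** Take $g_{i,t}(x)=\sqrt G|x|$, with sub-gradient $0$ at the origin, and $h_t(x;\xi)=\sigma\xi x$. Then $\mathcal V_T=0$, and the regret is $a\sum_{i,t}\mathbb E|x_{i,t}|$.

Fix $\tau\in[N]$ and put $p=\max\{1,t-\tau\}$. Up to an error of absolute value at most $\eta a\tau$, the iterate $x_{i,t}$ equals

$$\mathbf e_i^{\rm T}\boldsymbol\Phi(t,p)\mathbf X_p+\chi,\qquad\chi=-\eta b\sum_{s=p}^{t-1}\mathbf e_i^{\rm T}\boldsymbol\Phi(t,s+1)\boldsymbol\xi_s .$$

The variable $\chi$ is symmetric and independent of $\mathbf X_p$. The displayed sum therefore has expected absolute value at least $\mathbb E|\chi|$.

As a weighted sum of independent signs, $\chi$ satisfies $\mathbb E\chi^4\le3(\mathbb E\chi^2)^2$. Hölder's inequality then gives $\mathbb E|\chi|\ge(\mathbb E\chi^2/3)^{1/2}\ge\frac12\eta b\sqrt{S_{i,t}(\tau)}$. Hence

$$\mathcal R^*\ge\eta\sum_{i,t}\omega_{i,t},\qquad\omega_{i,t}=a\max_{\tau\in[N]}\Big(\frac b2\sqrt{S_{i,t}(\tau)}-a\tau\Big)_+.\tag{11}$$

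**Instance 2: a quadratic.** Take $g_{i,t}=0$ and $h_t(x;\xi)=\frac L2x^2+\sigma\xi x$. The drift telescopes, so $\mathcal V_T\le0$. With $p=\max\{1,t-N\}$,

$$\mathbf X_t+\nu\sum_{s=p}^{t-1}\boldsymbol\Phi(t,s+1)\mathbf X_s=\boldsymbol\Phi(t,p)\mathbf X_p-\eta b\sum_{s=p}^{t-1}\boldsymbol\Phi(t,s+1)\boldsymbol\xi_s .$$

The right side has second moment at least $\eta^2b^2\sum_iS_{i,t}(N)$. Minkowski's inequality, applied jointly over time and randomness, gives

$$\eta^2b^2\sum_{i,t}S_{i,t}(N)\le(1+\nu N)^2\sum_t\mathbb E\|\mathbf X_t\|^2.$$

The regret is $\frac\ell2\sum_t\mathbb E\|\mathbf X_t\|^2$, and $1/4\le\nu N\le1/2$. Thus

$$\mathcal R^*\ge\frac{\eta b^2}{18N}\sum_{i,t}S_{i,t}(N).\tag{12}$$

**Instance 3: alternating slopes.** Give every node the deterministic loss $(-1)^tcx$, where $0\le\eta c\le\sqrt R$. The iterates alternate between $0$ and $\eta c$, so the regret is $n\eta c^2\lfloor T/2\rfloor\ge nT\eta c^2/3$.

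Placing this loss in the adversarial part, with $c=a$, gives $\mathcal V_T=0$ and

$$\mathcal R^*\ge\eta nTa^2/3.\tag{13}$$

Placing it in the smooth part gives $\mathcal V_T=nT\eta c^2$. The choice $c^2=\min\{V/(nT\eta),R/\eta^2\}$ proves the third lower bound of the theorem.

**Combining Instances 1–3.** Fix $(i,t)$, and consider the largest $\tau\in[N]$ with $b^2S_{i,t}(\tau)\ge16a^2\tau^2$.

- If there is none, the window $1$ in (3) gives $\psi_{i,t}\le17a^2$.
- If $\tau=N$, then $\psi_{i,t}\le\frac{17}{16}b^2S_{i,t}(N)/N$.
- Otherwise, the window $\tau+1$ gives $\psi_{i,t}\le17a^2(\tau+1)\le34a^2\tau\le34\omega_{i,t}$.

By (11)–(13),

$$\eta\Psi\le\Big(51+\frac{17\cdot18}{16}+34\Big)\mathcal R^*\le105\,\mathcal R^*.$$

Since $S_{i,t}(N)\le N$, the second case cannot occur when $N>b^2/(16a^2)$. In that regime, instances with $H_{i,t}=0$ suffice for this bound.

**Instance 4: a moving reference point.** Set

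$$m=\min\{T,1+\lfloor M/\sqrt R\rfloor\},\qquad k=\lfloor T/m\rfloor,\qquad c=\min\{a,\sqrt R/(\eta k)\}.$$

Take $h_t=0$ and use $m$ phases of $k$ rounds. In odd phases, $\beta g_{i,t}(x)=-cx$ and $x_t^*=\sqrt R$. In even phases, $\beta g_{i,t}(x)=cx$ and $x_t^*=0$. Any remaining rounds have zero loss and an unchanged reference point.

The path length is $(m-1)\sqrt R\le M$. The iterates move from $0$ to $\eta ck\le\sqrt R$ and back. Each odd phase contributes regret at least $nck\sqrt R/2$, and each even phase contributes a non-negative amount. Hence

$$\mathcal R^*\ge\frac n4\min\{amk\sqrt R,\ mR/\eta\}.$$

Here $mk\ge T/2$. If $m=T$, then $mR/\eta\ge aT\sqrt R$. Otherwise $mR\ge R_M/2$. This proves the second lower bound.

Under the additional conditions of the theorem, the two minima equal $R_M/\eta$ and $V$. Theorem 1 supplies the matching upper bound. ∎

### Proof of Corollary 1

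The window $\tau=1$ gives $\psi_{i,t}\le a^2+b^2$.

A probability vector $\mathbf w$ satisfies $\|\mathbf w\|^2=1/n+\|\mathbf w-\mathbf 1/n\|^2$, so $S_{i,t}(\tau)\le\tau/n+\Gamma_i$. Take $\tau=\min\{N,1+\lfloor b\sqrt{\Gamma_i}/a\rfloor\}$. Then

$$\psi_{i,t}\le a^2+b^2/n+2ab\sqrt{\Gamma_i}+b^2\Gamma_i/N,$$

and $1/N\le4\eta\ell$. ∎

### Proof of Corollary 2

Let $\psi_i$ be the $i$-th minimum in the definition of $\bar\psi$. Since $\psi_i\le a^2+b^2=a^2\tau_0$, it is attained at some $\tau\le\tau_0$.

The stated learning rate satisfies $\nu\le1/(16\tau_0)$. It is therefore admissible, and $N\ge\tau_0$. Hence $\Psi\le nT\bar\psi$, and Theorem 1 gives

$$\mathcal R_T^{\rm DOG}\le nR_M/\eta+248\eta nT\bar\psi+\mathcal V_T,$$

which is the upper bound.

For the lower bound, take any admissible $\eta$ and any $t\ge\tau_0+1$. Windows $\tau\le\tau_0$ are not truncated in $S_{i,t}$, and longer windows cost more than $a^2\tau_0\ge\psi_i$. Thus $\psi_{i,t}\ge\psi_i$. Since $T\ge4\tau_0$, we get $\Psi\ge nT\bar\psi/2$. Theorem 2 now yields

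$$\mathcal R^*(\eta,0)\ge n\max\Big\{\frac{\eta T\bar\psi}{210},\ \frac18\min\Big\{\frac{R_M}\eta,aT\sqrt R\Big\}\Big\}.$$

The condition on $T$ implies $aT\sqrt R\ge\sqrt{R_MT\bar\psi}$. The geometric mean of $\eta T\bar\psi/210$ and $R_M/(8\eta)$ is at least $\sqrt{R_MT\bar\psi}/41$. The claim follows whichever term attains the inner minimum. ∎

### Lemmas

**Lemma 1.** *For $s\in[T]$ and $\mathbf w\ge\mathbf 0$,*

$$\sum_{t=s}^T\mathbf 1^{\rm T}\boldsymbol\Lambda_t\mathbf K(t,s)\mathbf w\le\|\mathbf w\|_1 .$$

*Proof.* Because $\mathbf 1^{\rm T}\mathbf W_t=\mathbf 1^{\rm T}$, the $t$-th term equals $\mathbf 1^{\rm T}\mathbf K(t,s)\mathbf w-\mathbf 1^{\rm T}\mathbf K(t+1,s)\mathbf w$. The sum telescopes, and $\mathbf K(T+1,s)\ge0$. ∎

**Lemma 2.** *The vectors $\boldsymbol\zeta_t$ satisfy*

$$\sum_t\|\boldsymbol\zeta_t\|^2\le N\Psi,\qquad a\sum_t\|\boldsymbol\zeta_t\|_1\le14\Psi .$$

*Proof.* By $0\le\mathbf K\le\boldsymbol\Phi$ and (2), we have $\zeta_{i,t}^2\le b^2S_{i,t}(N)\le N\psi_{i,t}$. This is the first claim.

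For the second, we show that a large $\zeta_{i,t}$ must consist mainly of old noise, and that little old noise survives in total. For $k\ge0$, define

$$\zeta_{i,t}(k)=b\Big(\sum_{s=\max\{1,t-N\}}^{t-k-1}\|\mathbf e_i^{\rm T}\mathbf K(t,s+1)\|^2\Big)^{1/2},$$

where an empty sum is zero.

For $k<t$, factor $\mathbf K(t,s+1)=\mathbf K(t,t-k)\mathbf K(t-k,s+1)$. Every index $s$ above also occurs in the definition of $\boldsymbol\zeta_{t-k}$. Minkowski's inequality therefore gives $\zeta_{i,t}(k)\le(\mathbf K(t,t-k)\boldsymbol\zeta_{t-k})_i$. By Lemma 1,

$$\sum_{i,t}\mu_{i,t}\sum_{k\ge0}\zeta_{i,t}(k)\le\sum_s\sum_{t\ge s}\mathbf 1^{\rm T}\boldsymbol\Lambda_t\mathbf K(t,s)\boldsymbol\zeta_s\le\sum_{i,t}\zeta_{i,t}.\tag{14}$$

Call $(i,t)$ *heavy* if $a\zeta_{i,t}>7\psi_{i,t}$. Fix a heavy pair, drop its indices, and let $\tau$ attain the minimum in (3). From $a^2\tau\le\psi$ we obtain

$$\tau\psi\le\frac{\psi^2}{a^2}<\frac{\zeta^2}{49},\qquad\zeta>7a,\qquad\mu\ge\frac{7a}{8\zeta}.$$

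For every integer $0\le k\le3\zeta^2/(4\psi)$, inequality (2) gives

$$\zeta^2-\zeta(k)^2\le b^2S(k)\le\psi\max\{k,\tau\}\le\tfrac34\zeta^2 .$$

So $\zeta(k)\ge\zeta/2$ for at least $3\zeta^2/(4\psi)$ values of $k$. Consequently,

$$\mu\sum_{k\ge0}\zeta(k)\ge\frac{7a}{8\zeta}\cdot\frac{3\zeta^2}{4\psi}\cdot\frac\zeta2=\frac{21}{64}\cdot\frac{a\zeta}\psi\cdot\zeta>2\zeta .$$

By (14), the heavy pairs carry at most half of $\sum_{i,t}\zeta_{i,t}$. The other pairs carry at most $7\Psi/a$. Hence $\sum_{i,t}\zeta_{i,t}\le14\Psi/a$. ∎

**Lemma 3.** *There are deterministic vectors $\mathbf r_t\ge\mathbf 0$, independent of $o$, with the following properties. Put $\mathbf v_t=4a\mathbf 1+\mathbf r_t/N$. In (a) and (b), take any block $\{p,\dots,q-1\}$ and $p\le s\le t\le\min\{q,T\}$.*

*(a) $\mathbb E[\mathbf Z_t\mid\mathcal F_s]=\mathbf K(t,s)\mathbf Z_s$, $\ |\mathbf Z_t|\le\eta\boldsymbol\zeta_t$, and $|\mathbf P_t|\le\eta a\mathbf 1$.*

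*(b) $|\mathbf X_t-\hat{\mathbf X}_t|\le\eta N\mathbf v_t$ and $|\nabla\mathcal H_t(\mathbf X_t)-\nabla\mathcal H_t(\hat{\mathbf X}_t)|\le\mathbf v_t/2$.*

*(c) $\sum_t\|\mathbf r_t\|_1\le2\sum_t\|\boldsymbol\zeta_t\|_1$. Moreover, $\sum_t\mathbf v_t^{\rm T}\mathbf C_t\boldsymbol\zeta_t\le58\Psi$ for all doubly stochastic $\mathbf C_1,\dots,\mathbf C_T$.*

*Proof.* (a) Unrolling the recursion gives $\mathbf Z_t=-\eta\sum_{u=p}^{t-1}\mathbf K(t,u+1)\boldsymbol\varepsilon_u$, which implies the conditional expectation. The noise rows are pairwise orthogonal in $L^2$ across nodes and rounds, and $p\ge\max\{1,t-N\}$. Hence $|\mathbf Z_t|\le\eta\boldsymbol\zeta_t$. It follows that $|\mathbf P_t|\le\eta\mathbf W_t\boldsymbol\Lambda_t\boldsymbol\zeta_t\le\eta a\mathbf 1$.

(b) Let $\mathbf y_t=|\mathbf Y_t-\hat{\mathbf X}_t|$. Then $\mathbf y_p=\mathbf 0$ and $|\mathbf X_t-\hat{\mathbf X}_t|\le\mathbf y_t+\eta\boldsymbol\zeta_t$. With $\mathbf B_t$ as in (8), we have $\mathbf Y_{t+1}-\hat{\mathbf X}_{t+1}=\mathbf W_t(\mathbf Y_t-\hat{\mathbf X}_t)+\mathbf B_t$. Part (a) and smoothness at each node give

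$$\mathbf y_{t+1}\le(\mathbf W_t+\nu\mathbf I)\mathbf y_t+2\eta a\mathbf 1+\nu\eta\boldsymbol\zeta_t .$$

Define

$$\boldsymbol\Pi_{t,s}=\frac{(\mathbf W_{t-1}+\nu\mathbf I)\cdots(\mathbf W_{s+1}+\nu\mathbf I)}{(1+\nu)^{t-s-1}},\qquad\mathbf r_t=\boldsymbol\zeta_t+\frac1N\sum_{s=\max\{1,t-N\}}^{t-1}\boldsymbol\Pi_{t,s}\boldsymbol\zeta_s .$$

Each $\boldsymbol\Pi_{t,s}$ is doubly stochastic. Unroll the inequality for $\mathbf y_t$, using $(1+\nu)^N\le2$ and $2\nu\le1/N$. This gives

$$\mathbf y_t+\eta\boldsymbol\zeta_t\le4\eta aN\mathbf 1+\eta\mathbf r_t=\eta N\mathbf v_t.$$

The gradient bound follows because $\ell\eta N\le1/2$.

(c) In both the $\ell_1$ and the $\ell_2$ norm, $\|\mathbf r_t\|\le\|\boldsymbol\zeta_t\|+\frac1N\sum_{k=1}^N\|\boldsymbol\zeta_{t-k}\|$, where $\boldsymbol\zeta_s=\mathbf 0$ for $s\le0$. Summing the $\ell_1$ version proves the first claim. Minkowski's inequality in $t$, applied to the $\ell_2$ version, gives $\sum_t\|\mathbf r_t\|^2\le4\sum_t\|\boldsymbol\zeta_t\|^2$. By Cauchy–Schwarz and Lemma 2,

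$$\sum_t\mathbf v_t^{\rm T}\mathbf C_t\boldsymbol\zeta_t\le4a\sum_t\|\boldsymbol\zeta_t\|_1+\frac2N\sum_t\|\boldsymbol\zeta_t\|^2\le56\Psi+2\Psi=58\Psi .$$

∎
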